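\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\PP{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\ee{\varepsilon}
\def\ff{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{The algebraic degree of the spectra\\ of large block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting eigenvalue distribution of a $d\times d$ matrix of large Gaussian blocks, such as the channel matrix of a frequency selective MIMO system, is obtained from $d^2$ quadratic equations. This paper shows how little that description can be simplified. For centered selfadjoint block matrices we find the largest possible algebraic degree of the Cauchy transform. It is a determinant of binomial coefficients of size $(\pi/2)^{d^2+O(d)}$. Almost every complex covariance attains it, with full symmetric Galois group. To attain it, $2d-1$ independent selfadjoint Gaussian matrices are necessary and sufficient, and two already give degree at least $2^{d^2/18-O(d)}$. We then consider a channel with intersymbol interference, frame length $K$, equally many transmit and receive antennas, and tap covariance of rank at least two. For almost every pair of a precoder and a receive filter acting across the frame, the degree is at least $2^{K^2/9-O(K)}$. Any quadratic system with coefficients rational in $z$ that isolates this Cauchy transform therefore needs of the order of $K^2$ unknowns. Finally, the Cauchy transform for the $4\times4$ block Toeplitz matrix with independent selfadjoint blocks is shown not to be expressible by radicals.
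\end{abstract}

\section{Introduction}
The capacity of a MIMO (Multiple-Input Multiple-Output) system is a function of the singular values of its channel matrix. For a channel with Intersymbol-Interference (ISI), $L$ taps and frame length $K$, this matrix has $K$ block rows and the form
\begin{equation}\label{eq:channel}
H_N=\begin{bmatrix}
A_1&\cdots&A_L&&0\\
&\ddots&&\ddots&\\
0&&A_1&\cdots&A_L
\end{bmatrix},
\end{equation}
where the $A_l$ are Gaussian $N\times N$ matrices. Motivated by this example, and building on Shlyakhtenko \cite{Shl}, Rashidi Far, Oraby, Bryc and Speicher \cite{ROBS} showed that the limiting eigenvalue distribution of a selfadjoint $d\times d$ matrix of Gaussian blocks has Cauchy transform $G(z)=\tr_d\cG(z)$, where
\begin{equation}\label{eq:dyson}
z\cG(z)=I_d+\eta(\cG(z))\,\cG(z)
\end{equation}
and the linear map $\eta$ records the covariances of the blocks.

Equation \eqref{eq:dyson} has $d^2$ unknowns, although only one function is wanted. In the examples of \cite{ROBS} most unknowns can be removed. For \eqref{eq:channel} with independent taps $2K+L-1$ remain, and for the $3\times3$ block Toeplitz matrix square roots suffice. For their example with $K=L=4$, however, the authors report that symbolic software found no solution, and in general they use Newton's method and choose among the roots by inspection. Helton, Rashidi Far and Speicher \cite{HRS} later identified the right root by positivity. Our question is whether a much smaller system, or a formula, could replace \eqref{eq:dyson}. Small systems do exist for other models, for instance for sums of independent channels with Kronecker correlation \cite{CDS}.

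The relevant invariant is the degree of $G$ as an algebraic function. This is also the degree of the polynomial on which the method of Rao and Edelman \cite{RE} would have to operate. Algebraicity follows from general theorems of Shlyakhtenko and Skoufranis \cite{SS} and Anderson \cite{And}. Kargin \cite[Proposition 2.2]{Kar} gives a short proof in his recent study of block matrices built from two Gaussian matrices. For the largest degree we know of no earlier bounds except the elementary ones: B\'ezout's theorem gives at most $2^{d^2}$, and a mixture of $d$ semicircle laws gives at least $2^d$.

We determine this largest degree exactly. We also show that growth exponential in $d^2$ does not need many independent blocks. It sets in with two of them, and it occurs for the channel \eqref{eq:channel} once a general precoder and a general receive filter are included.

The exact count uses Kazarnovskii's formula \cite{Kaz}, which Brandt {\em et al.} \cite{BBBKR} evaluated in a similar way for orthogonal and symplectic groups. The Galois group is found by monodromy, in the manner of Harris \cite{Har}. With few independent blocks this count fails, because roots escape to infinity. There we use an idea from complexity theory, namely Strassen's degeneration of the product of $r\times r$ matrices into of the order of $r^2$ independent scalar products \cite{Str}. We realize it inside \eqref{eq:dyson}, where each scalar product doubles the number of roots.

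Section~\ref{sec:pre} fixes the model and lists the facts that we quote. Section~\ref{sec:statements} contains the theorems and Section~\ref{sec:proof} their proofs. Section~\ref{sec:results} treats the $4\times4$ block Toeplitz matrix of \cite{ROBS} and draws the consequences for systems of equations. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
\begin{tabbing}
xxxxxxxxxxxx\=\kill
$M_d$, $GL_d$\>complex $d\times d$ matrices, invertible ones\\
$\Tr$, $\tr_d$\>trace, normalized trace\\
$Y^T$, $Y^*$\>transpose, Hermitian conjugate\\
$\lambda\circ Y$\>entrywise product\\
$\deg F$\>degree of the field extension $\CC(z,F)/\CC(z)$
\end{tabbing}
The Galois group of $F$ is that of its minimal polynomial over $\CC(z)$. ``Almost every'' refers to Lebesgue measure, and ``general'' means outside a proper algebraic subset. A solution of a square system of equations is \emph{simple} if the Jacobian matrix is invertible there.

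\subsection{Gaussian block matrices}
Let $A_1,\dots,A_k$ be independent $N\times N$ GUE matrices with entries of variance $1/N$, and let $a_1,\dots,a_k\in M_d$ be selfadjoint. Put
\begin{equation}\label{eq:model}
X_N=\sum_{l=1}^k a_l\otimes A_l,\qquad \eta_a(Y)=\sum_{l=1}^k a_lYa_l .
\end{equation}
Every matrix with square blocks considered in \cite{ROBS} has this form with $k\le d^2$, as one sees by diagonalizing its covariance. As $N\to\infty$, the eigenvalue distribution of $X_N$ converges to a law with Cauchy transform $G=\tr_d\cG$, where $\cG$ solves \eqref{eq:dyson} with $\eta=\eta_a$ and $z\cG(z)\to I_d$ at infinity \cite[Theorem 2]{ROBS}.

We allow the $a_l$, and hence the covariances between blocks, to be complex. Real covariances can be had at the price of doubling $d$. Indeed, replacing $a_l$ by $a_l\oplus a_l^T$ does not change $G$, and one fixed unitary conjugation makes all these matrices real.

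\subsection{Facts from algebraic geometry}
We use B\'ezout's theorem in the following form \cite[Section 12.3]{Ful}. Let $\cV$ be an irreducible projective variety and $\Lambda$ a linear space of complementary dimension. Then the number of irreducible components of $\cV\cap\Lambda$ is at most the degree of $\cV$. If $\cV\cap\Lambda$ is finite, the number of its points, with multiplicity, equals that degree. Also, $m$ quadratic equations in $m$ unknowns have at most $2^m$ isolated solutions.

Bertini's theorem says that a general member of a linear system without base points on a smooth complex variety has nonzero differential at each of its zeros.

Kazarnovskii's formula (\cite{Kaz}, see \cite[Theorem 2.4]{BBBKR}) says that the closure of the image of $GL_d$ in a faithful rational representation has degree
\begin{equation}\label{eq:kaz}
\frac{(d^2)!}{d!\,\prod_{j=0}^{d-1}j!^2}\int_C\ \prod_{i<j}(x_i-x_j)^2\,dx,
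\end{equation}
where $C\subset\RR^d$ is the convex hull of the weights and the origin.

\section{Statement of the Theorems}\label{sec:statements}
\subsection{Selfadjoint block matrices}
\begin{notation}
1) $D(d,k)$ is the maximum of $\deg G$ over all selfadjoint $a_1,\dots,a_k\in M_d$ in \eqref{eq:model}.

2) We put
$$D_d:=\det\left[\bigl(1+(-1)^{i+j}\bigr)\binom{i+j}{i}\right]_{i,j=0}^{d-1}.$$
The first values are $2,\ 8,\ 80,\ 1920,\ 114432$.
\end{notation}

\begin{theorem}\label{thm:max}
For every block matrix \eqref{eq:model} we have $\deg G\le D_d$. If $k\ge d^2$, then for almost all selfadjoint $a_1,\dots,a_k$ the degree equals $D_d$, and the Galois group of $G$ is the symmetric group on $D_d$ letters. Moreover,
\begin{equation}\label{eq:growth}
(\pi/2)^{d^2}\le D_d\le 2^d(\pi/2)^{d^2}.
\end{equation}
\end{theorem}

\subsection{Block matrices with few independent blocks}
In applications the same few blocks repeat many times, so $k$ is far smaller than $d^2$. For $k\ge2$ this lowers the logarithm of the largest degree by at most a constant factor.

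\begin{theorem}\label{thm:few}
For all $d,k\ge1$ we have $\deg G=D(d,k)$ for almost all selfadjoint $a_1,\dots,a_k$. Furthermore:
\begin{enumerate}
\item $D(d,1)=2^d$.
\item $D(d,k)\ge 2^{r(r+1)/2}$ for $k\ge2$, where $r=\lfloor d/3\rfloor$.
\item $D(d,k)=D_d$ if and only if $k\ge 2d-1$.
\end{enumerate}
\end{theorem}

Our examples with $k=2d-1$ have the form $(P\otimes I_N)T_N(P\otimes I_N)^*$, where $T_N$ is a selfadjoint block Toeplitz matrix with correlated blocks.

\subsection{Wishart type block matrices}
We return to \eqref{eq:channel}. Here the taps $A_1,\dots,A_L$ are non-selfadjoint, centered and jointly circular Gaussian, with
$$E\bigl[(A_l)_{pq}\overline{(A_m)_{p'q'}}\bigr]=\frac1N\,\rho_{lm}\,\delta_{pp'}\delta_{qq'}.$$
Independent taps correspond to diagonal $\rho$. For $P\in M_{K+L-1}$ and $Q\in M_K$ put
$$\widetilde H_N=(Q\otimes I_N)\,H_N\,(P\otimes I_N).$$
Thus $P$ is a linear precoder across the frame, and $Q$ is a receive filter, for example one that whitens noise which is correlated in time.

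\begin{theorem}\label{thm:isi}
Let $G$ be the Cauchy transform of the limiting eigenvalue distribution of $\widetilde H_N\widetilde H_N^*$.
\begin{enumerate}
\item If $\rho$ has rank one, then $\deg G\le2^K$ for all $P,Q$.
\item If $\rho$ has rank at least two, then for almost every pair $(P,Q)$
$$2^{r(r+1)}\le\deg G\le D_{2K+L-1},\qquad r=\lfloor K/3\rfloor .$$
\end{enumerate}
\end{theorem}

No genericity is assumed of $\rho$. The second case includes $L\ge2$ independent taps of equal power, as in \cite[Section 5.3]{ROBS}. For fixed $L$ it shows that $\log\deg G$ has exact order $K^2$.

\section{Proof of the Main Theorems}\label{sec:proof}
\subsection{From the number of roots to the degree}
A system can have many roots while the wanted one has small degree. We first show that this does not happen to \eqref{eq:dyson} after a generic twist of $\eta$. We also remove all positivity requirements on $\eta$.

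A tuple of complex numbers is called \emph{generic} if it is algebraically independent over a countable field containing the other data of the problem. A nonzero polynomial vanishes only on a null set of real points. Hence the entries of almost every tuple of selfadjoint matrices are generic, and so are the entries of $(P,Q,P^*,Q^*)$ for almost all $P,Q$.

\begin{lemma}\label{lem:spec}
Let $F_\theta(z)=\sum_{n\ge0}m_n(\theta)z^{-n-1}$, where the $m_n$ are polynomials in $\theta=(\theta_1,\dots,\theta_p)$. Let $\delta\le\infty$ be its degree over $\CC(\theta,z)$. Then $\deg F_{\theta_0}\le\delta$ for every $\theta_0\in\CC^p$, with equality for generic $\theta_0$.
\end{lemma}
\begin{proof}
A polynomial relation of degree at most $e$ in $F$ and at most $f$ in $z$ is a linear dependence among the series $z^iF^j$, $i\le f$, $j\le e$. It exists if and only if all maximal minors of the matrix of their coefficients vanish. These minors are polynomials in $\theta$ over the field generated by the coefficients of the $m_n$. If they vanish identically, they vanish at $\theta_0$. For generic $\theta_0$ the converse holds as well.
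\end{proof}

Let $\cB$ be $M_d$ or $M_p\oplus M_q$. Call a linear map $\eta:\cB\to\cB$ \emph{symmetric} if $\Tr(Y\eta(Y'))=\Tr(Y'\eta(Y))$ for all $Y,Y'$. The map $\eta_a$ is symmetric for arbitrary complex $a_l$. For symmetric $\eta$ and invertible $Y$ put
$$\ff_\eta(Y)=Y^{-1}+\eta(Y),$$
so that \eqref{eq:dyson} reads $\ff_\eta(\cG)=zI$. The derivative of $\ff_\eta$ at $Y$ is the symmetric map
\begin{equation}\label{eq:J}
J:v\mapsto\eta(v)-Y^{-1}vY^{-1}.
\end{equation}

Let $\Omega$ be the set of invertible $Z\in\cB$ with $\|Z^{-1}\|<1/(1+2\|\eta\|)$. For $Z\in\Omega$ the map $Y\mapsto Z^{-1}(I+\eta(Y)Y)$ is a contraction of the closed unit ball. So $\ff_\eta(Y)=Z$ has exactly one solution $\Gamma(Z)$ in that ball. It is holomorphic in $Z$ and of order $\|Z^{-1}\|$. We write
$$F_\eta(z)=\Tr\Gamma(zI).$$
This is a series in $1/z$ whose coefficients are polynomials in $\eta$. For the model \eqref{eq:model} it equals $d\cdot G(z)$.

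Let $\delta(\eta)$ be the number of solutions of $\ff_\eta(Y)=Z$ for general $Z$, that is, the degree of the dominant map $\ff_\eta$. Simple solutions persist when $Z$ is perturbed. Therefore $\delta(\eta)$ is at least the number of simple solutions for any single $Z$.

For invertible $Z$ define the symmetric map
$$\eta^Z(Y)=Z^{-1}\eta(YZ^{-1}).$$
Then $Y\mapsto YZ$ takes the solutions of $\ff_\eta(Y)=zZ$ bijectively to those of $\ff_{\eta^Z}(Y)=zI$.

\begin{lemma}\label{lem:transfer}
For every symmetric $\eta$ and every invertible $Z$ we have $\deg F_{\eta^Z}\le\delta(\eta)$, with equality for generic $Z$.
\end{lemma}
\begin{proof}
Put $\gamma(Z)=\Tr(Z\Gamma(Z))$. Then $F_{\eta^Z}(z)=\gamma(zZ)/z$, and the coefficients of this series are polynomials in the entries of $Z^{-1}$. By Lemma~\ref{lem:spec} it suffices to show that $\gamma$ has degree $\delta=\delta(\eta)$ over $\CC(Z)$.

Since $\Gamma$ is a local inverse of $\ff_\eta$, the field $\CC(Z,\Gamma)$ has degree $\delta$ over $\CC(Z)$. The conjugates of $\Gamma$ are the distinct local inverses $\Gamma_1=\Gamma,\Gamma_2,\dots,\Gamma_\delta$ near a general point $Z_0\in\Omega$. If $\gamma$ had smaller degree, then $\Delta=\Gamma_j-\Gamma$ would satisfy $\Tr(Z\Delta(Z))\equiv0$ for some $j\ne1$.

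By \eqref{eq:J} the derivative $\Delta'(Z)$ is a symmetric map. Differentiating in an arbitrary direction $v$ thus gives
$$0=\Tr\bigl(v\Delta(Z)\bigr)+\Tr\bigl(Z\,\Delta'(Z)[v]\bigr)=\Tr\Bigl(v\bigl(\Delta(Z)+\Delta'(Z)[Z]\bigr)\Bigr).$$
Hence $z\Delta(zZ_0)$ is constant in $z$. It follows that
$$Y(z)=\Gamma(zZ_0)+\Delta(Z_0)/z$$
solves $zZ_0Y=I+\eta(Y)Y$ for $z$ near $1$, and by analytic continuation for all $|z|\ge1$. For large $z$ it lies in the unit ball, so it equals $\Gamma(zZ_0)$. Then $\Delta(Z_0)=0$, a contradiction.
\end{proof}

The twist $\eta_a^Z$ is obtained by replacing $a_l$ with $Z^{-1}a_l$. So by Lemma~\ref{lem:transfer} the maxima of $\deg F_{\eta_a}$ and of $\delta(\eta_a)$ over all complex $a$ agree. By Lemma~\ref{lem:spec} the first maximum is attained at every generic $a$. We conclude that
\begin{equation}\label{eq:reduction}
D(d,k)=\max\{\delta(\eta_a)\mid a_1,\dots,a_k\in M_d\},
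\end{equation}
and that $\deg G=D(d,k)$ for almost all selfadjoint $a_1,\dots,a_k$.

\subsection{Proof of Theorem \ref{thm:max}}
Call a symmetric map $\eta$ on $M_d$ \emph{regular} if $Y\eta(Y)=\eta(Y)Y=0$ implies $Y=0$.

\begin{lemma}\label{lem:count}
We have $\delta(\eta)\le D_d$, with equality if and only if $\eta$ is regular. For regular $\eta$, every equation $\ff_\eta(Y)=Z$ has $D_d$ solutions counted with multiplicity.
\end{lemma}
\begin{proof}
Let $\cV\subset\PP^{2d^2}$ be the closure of $\{(Y:Y^{-1}:1)\mid Y\in GL_d\}$. Its degree is given by \eqref{eq:kaz} for the sum of the standard representation and its dual, for which $C=\{\sum|x_i|\le1\}$. The integral over $tC$ is $t^{d^2}$ times the integral over $C$. The degree therefore equals
\begin{equation}\label{eq:gas}
\frac1{d!\,\prod_{j<d}j!^2}\int_{\RR^d}\prod_{i<j}(x_i-x_j)^2\prod_ie^{-|x_i|}\,dx .
\end{equation}
By Andr\'eief's identity, the integral divided by $d!$ is the Hankel determinant of the moments $\int x^ne^{-|x|}dx=(1+(-1)^n)\,n!$. So \eqref{eq:gas} equals $D_d$.

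Points $(Y:Y':t)$ of $\cV$ satisfy $YY'=Y'Y=t^2I$. Conversely, every point $(Y:Y':0)$ with $YY'=Y'Y=0$ lies in $\cV$. To see this, use the symmetries $(Y,Y')\mapsto(gYh,h^{-1}Y'g^{-1})$ to reach $Y=\diag(I,0)$ and $Y'=\diag(0,y)$. For invertible $y$ this is the limit of $(\diag(I,t^2y^{-1}):\diag(t^2I,y):t)$ as $t\to0$. The other $y$ follow because $\cV$ is closed.

Now intersect $\cV$ with the linear space $Y'+\eta(Y)=tZ$. The points with $t\neq0$ are the solutions of $\ff_\eta(Y)=Z$. Points with $t=0$ exist exactly when $\eta$ is not regular. If there are none, the intersection is projective and affine, hence finite, and it has $D_d$ points with multiplicity. They are simple for general $Z$. Otherwise the intersection has, for general $Z$, at least one component besides the $\delta(\eta)$ solutions, and B\'ezout's theorem gives $\delta(\eta)<D_d$.
\end{proof}

Let $t_1,\dots,t_{2d-1}$ be a basis of the real space of selfadjoint $d\times d$ Toeplitz matrices. It is also a complex basis of all Toeplitz matrices.

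\begin{lemma}\label{lem:toeplitz}
For a general complex matrix $c=c^T\in M_{2d-1}$, the map $\eta(Y)=\sum_{l,m}c_{lm}t_lYt_m$ is regular.
\end{lemma}
\begin{proof}
The quadratic forms $q_c(Y)=\Tr(Y\eta(Y))$ make up a linear system on $\PP(M_d)$. If all of them vanish at $Y$, then $\Tr(tYt'Y)=0$ for all Toeplitz matrices $t,t'$. Taking $t=(x^{i-j})$ and $t'=(y^{i-j})$ gives
$$\xi(x,y)\,\xi(y,x)\equiv0,\qquad\text{where}\quad\xi(x,y)=\sum_{i,j}Y_{ij}x^{-i}y^j .$$
Hence $Y=0$, and the system has no base points.

The matrices of a fixed rank $p\ge1$ form a smooth locally closed subvariety of $\PP(M_d)$, with tangent vectors $uY+Yu'$, $u,u'\in M_d$. If $Y\eta(Y)=\eta(Y)Y=0$, then $q_c(Y)=0$, and the derivative $2\Tr(\eta(Y)(uY+Yu'))$ vanishes too. For general $c$, Bertini's theorem excludes this for each $p=1,\dots,d$.
\end{proof}

We may take $c$ real and positive definite. Then $\eta=\eta_a$ for the $2d-1$ selfadjoint Toeplitz matrices $a_m=\sum_l(c^{1/2})_{lm}t_l$. With \eqref{eq:reduction} and Lemma~\ref{lem:count} this gives
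\begin{equation}\label{eq:attained}
D(d,k)\le D_d\ \text{ for all }k,\qquad D(d,k)=D_d\ \text{ for }k\ge2d-1.
\end{equation}
Since $d^2\ge2d-1$, the statements on the degree are proved.

\medskip\noindent\emph{The growth of $D_d$.} The monic orthogonal polynomials of the probability density $1/(2\cosh(\pi x/2))$ are Meixner--Pollaczek polynomials, with squared norms $j!^2$. For the weight $1/\cosh x$ the squared norms are therefore $\pi(\pi/2)^{2j}j!^2$. With this weight in place of $e^{-|x|}$, the expression \eqref{eq:gas} becomes $\prod_{j<d}\pi(\pi/2)^{2j}=2^d(\pi/2)^{d^2}$. Now \eqref{eq:growth} follows from
$$\frac1{2\cosh x}\le e^{-|x|}\le\frac1{\cosh x}.$$

\medskip\noindent\emph{The Galois group.} Let $\cS$ be the space of symmetric maps on $M_d$. The regular maps form a nonempty Zariski open subset $\cS^\circ$. By the proof of Lemma~\ref{lem:count}, the map
$$\Psi:\cS^\circ\times GL_d\to\cS^\circ\times M_d,\qquad(\eta,Y)\mapsto(\eta,\ff_\eta(Y)),$$
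is proper with finite fibres. By \eqref{eq:J} we may use $(J,Y)$ as coordinates instead of $(\eta,Y)$. Singular symmetric maps form an irreducible hypersurface, so the critical set $R$ of $\Psi$ and its image $E=\Psi(R)$ are irreducible hypersurfaces.

At a general point of $R$, the kernel of $J$ is a line $\CC v$, and $\Tr((Y^{-1}v)^3)\ne0$ because $Y$ varies independently of $J$. The second derivative $2Y^{-1}vY^{-1}vY^{-1}$ is then outside the range of $J$, so $Y$ is a solution of multiplicity exactly two. Call a point of $R$ good if this holds, $R$ is smooth there, and $\Psi|_R$ is an immersion there. General points of $R$ are good. Hence there is a dense Zariski open set $E^\circ$ of smooth points of $E$ over which all points of $R$ are good.

Over a point of $E^\circ$ there is only one critical point. Indeed, if $(\eta,Y)$ is one, the tangent space of $E$ must equal the range of the derivative of $\Psi$, which is the hyperplane
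$$\{(\dot\eta,\dot Z)\mid\Tr(v\dot Z)=\Tr(v\,\dot\eta(Y))\}.$$
Setting $\dot\eta=0$ recovers $v$ up to a scalar. The hyperplane then gives $\Tr(v\,\dot\eta(Y))$ for all $\dot\eta\in\cS$. This determines $Y$, since any two nonzero vectors are paired nontrivially by some symmetric bilinear form. So all fibres of $\Psi$ outside $E\setminus E^\circ$ have at least $D_d-1$ points.

The set $E\setminus E^\circ$ has codimension at least two. For general $(\eta,Z)$ it therefore contains no point $(\eta,zZ)$ with $z\ne0$. As for $z=0$, the map $(\eta,Y)\mapsto\ff_\eta(Y)$ is a submersion, so by Sard's theorem all solutions of $\ff_\eta(Y)=0$ are simple for general $\eta$. Fix a general $Z$ and apply the linear automorphism $\eta\mapsto\eta^Z$ of $\cS$. We find that for general $\eta$ the equation $\ff_\eta(Y)=zI$ has at least $D_d-1$ distinct solutions for \emph{every} $z\in\CC$.

Every symmetric map has the form $Y\mapsto\sum c_{lm}e_lYe_m$, with $(e_l)$ a basis of $M_d$ and $c=c^T$. So $a\mapsto\eta_a$ is onto $\cS$ when $k\ge d^2$, and the last conclusion holds for almost all selfadjoint $a$. For almost all $a$ we also have $\deg G=D_d$. The normalized traces of the $D_d$ solutions are then the conjugates of $G$, and the Galois group is the monodromy group of the solutions. It is transitive. It is generated by loops around the finite branch points, each of which exchanges at most two solutions. A transitive group generated by transpositions is the full symmetric group. \qed

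\subsection{Proof of Theorem \ref{thm:few}}
The first assertion was proved with \eqref{eq:reduction}. For $k=1$, $G$ is the average of $d$ Cauchy transforms of semicircle laws, whose variances are the squared eigenvalues of $a_1$. When these are distinct and nonzero, the $d$ square roots have disjoint sets of branch points, and the degree is $2^d$.

For part 3, sufficiency is \eqref{eq:attained}. More precisely, let $a_m$ be the Toeplitz matrices used there. The matrices $Pa_mP^*$ are simultaneously similar to $P^*Pa_m$. By Lemma~\ref{lem:transfer} with $Z=(P^*P)^{-1}$, they give degree $D_d$ for almost every $P$.

If $k\le2d-2$, the $k$ equations $v^Ta_lu=0$ have a solution with $u,v\ne0$, because they are hyperplane sections of the Segre variety $\PP^{d-1}\times\PP^{d-1}$. Then $Y=uv^T$ satisfies $Y\eta_a(Y)=\eta_a(Y)Y=0$. So no $\eta_a$ is regular, and $D(d,k)<D_d$.

For part 2 we first construct a matrix completion problem with many solutions, and then obtain it as a limit of our equation.

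\begin{notation}
Fix $r\ge1$ and $n=3r$. Rows and columns of $M_n$ are indexed by pairs $\alpha=(g,i)$ and $\beta=(h,j)$, where $g,h\in\{1,2,3\}$ and $0\le i,j\le r-1$. Put
$$\Pi=\{(1,1),(2,3),(3,2)\},\qquad\cT=\{(i,j)\mid i+j\le r-1\}.$$
Let $S$ be the set of positions $(\alpha,\beta)$ with $(g,h)\in\Pi$ and $(i,j)\in\cT$. It is invariant under transposition.
\end{notation}

\begin{lemma}\label{lem:strassen}
There is a matrix $\Theta\in M_n$ for which the system
\begin{equation}\label{eq:completion}
(Y^{-1})_{\alpha\beta}=\Theta_{\alpha\beta}\ \text{ on }S,\qquad Y_{\alpha\beta}=\Theta_{\alpha\beta}\ \text{ off }S
\end{equation}
has at least $2^{r(r+1)/2}$ simple solutions $Y\in GL_n$.
\end{lemma}
\begin{proof}
Choose $\Theta$ off $S$ so that the second group of equations says
$$Y=\begin{bmatrix}U&I&0\\ I&0&V\\ 0&W&I\end{bmatrix},$$
where $U,V,W$ are arbitrary $r\times r$ matrices supported on $\cT$. Then $\det Y=\pm\det(I+UVW)$. The derivative of $\log\det Y$ with respect to $Y_{\beta\alpha}$ is $(Y^{-1})_{\alpha\beta}$. So the first group says that $(U,V,W)$ is a critical point of
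\begin{equation}\label{eq:potential}
\log\det(I+UVW)-\ell(U,V,W),\qquad\ell=\sum_{(\alpha,\beta)\in S}\Theta_{\alpha\beta}Y_{\beta\alpha}.
\end{equation}
The linear form $\ell$ is at our disposal, and nondegenerate critical points give simple solutions of \eqref{eq:completion}.

We use quadratic weights as in \cite{Str}. Put $s=r-1$ and $\omega(i,j)=3(i^2+2ij-2si)+s^2$, so that
$$\omega(i,j)+\omega(j,l)+\omega(l,i)=3(i+j+l-s)^2 .$$
Fix an integer $m>2\max_{\cT}|\omega|$. Substitute $U_{ij}=\ee^{m+\omega(i,j)}u_{ij}$, and likewise for $V$ and $W$. In the expansion of $\log\det(I+UVW)$ in traces of powers of $UVW$, the terms after the first add up to $o(\ee^{3m})$. Therefore, locally uniformly as $\ee\to0$,
$$\ee^{-3m}\log\det(I+UVW)\longrightarrow\sum_{i+j+l=s}u_{ij}v_{jl}w_{li}.$$
The sum has $r(r+1)/2$ terms, and each of our variables occurs in exactly one of them.

Let $\ell$ be $\ee^{3m}$ times the sum of all the variables $u_{ij},v_{ij},w_{ij}$. Then \eqref{eq:potential}, divided by $\ee^{3m}$, converges to a sum of $r(r+1)/2$ copies of $uvw-u-v-w$ in disjoint variables. This function has the two critical points $\pm(1,1,1)$, with Hessian determinant $\pm2$. So the limit has $2^{r(r+1)/2}$ nondegenerate critical points. The functions are holomorphic, so their derivatives converge too, and these points persist for small $\ee>0$.
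\end{proof}

\begin{lemma}\label{lem:schur}
There is $\ee_0>0$ such that the following holds for every $\lambda\in M_n$ with
\begin{equation}\label{eq:weights}
|\lambda_{\alpha\beta}|<\ee_0\ \text{ on }S,\qquad|\lambda_{\alpha\beta}|>1/\ee_0\ \text{ off }S .
\end{equation}
\begin{enumerate}
\item If $\lambda=\lambda^T$, the map $\eta(Y)=\lambda\circ Y$ has $\delta(\eta)\ge2^{r(r+1)/2}$.
\item The map $\eta(Y_1,Y_2)=(\lambda\circ Y_2,\lambda^T\circ Y_1)$ on $M_n\oplus M_n$ has $\delta(\eta)\ge2^{r(r+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both maps are symmetric. Let $Z_\lambda$ agree with $\Theta$ on $S$ and with $\lambda\circ\Theta$ off $S$. In the first case $\ff_\eta(Y)=Z_\lambda$ is equivalent to
\begin{align*}
(Y^{-1})_{\alpha\beta}+\lambda_{\alpha\beta}Y_{\alpha\beta}&=\Theta_{\alpha\beta}\quad\text{on }S,\\
Y_{\alpha\beta}+\lambda_{\alpha\beta}^{-1}(Y^{-1})_{\alpha\beta}&=\Theta_{\alpha\beta}\quad\text{off }S .
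\end{align*}
For small $\ee_0$ this is a small perturbation of \eqref{eq:completion}, and the simple solutions persist. In the second case, $\ff_\eta(Y_1,Y_2)=(Z_\lambda,Z_{\lambda^T})$ is in the same way a small perturbation of two uncoupled copies of \eqref{eq:completion}, one for $Y_1$ and one for $Y_2$.
\end{proof}

It remains to satisfy \eqref{eq:weights} with a matrix $\lambda$ of rank two. Put $(\kappa_1,\kappa_2,\kappa_3)=(0,1,-1)$, so that $\kappa_g+\kappa_h=0$ exactly for $(g,h)\in\Pi$. For $\tau>1$ let $b,b'$ be the diagonal matrices with entries
$$b_{(g,i)}=\tau^{2i+1},\qquad b'_{(g,i)}=\tau^{2i+1}\bigl(\kappa_g+\tau^{-2r-1}\bigr).$$
With $a_1=(b+b')/\sqrt2$ and $a_2=\sqrt{-1}\,(b-b')/\sqrt2$ we get $\eta_a(Y)=bYb'+b'Yb=\lambda\circ Y$, where
$$\lambda_{\alpha\beta}=\tau^{2(i+j)+2}\bigl(\kappa_g+\kappa_h+2\tau^{-2r-1}\bigr).$$
Let $\tau\to\infty$. For $(g,h)\notin\Pi$ the modulus tends to infinity. For $(g,h)\in\Pi$ the entry is $2\tau^{2(i+j-r)+1}$, which tends to zero on $\cT$ and to infinity off $\cT$. So \eqref{eq:weights} holds for large $\tau$, and \eqref{eq:reduction} gives $D(3r,2)\ge2^{r(r+1)/2}$.

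Finally, $D(d,k)$ is nondecreasing in $k$. It is also nondecreasing in $d$, since bordering the $a_l$ with zeros only adds a multiple of $1/z$ to $F_{\eta_a}$. \qed

\subsection{Proof of Theorem \ref{thm:isi}}
If $\rho$ has rank one, then $\widetilde H_N=b\otimes A$ with a single Gaussian matrix $A$. The limit law is then an average of $K$ dilated Marchenko--Pastur laws, and $\deg G\le2^K$.

For part 2, write $H_N=\sum_ls_l\otimes A_l$, where $s_l$ is the $K\times(K+L-1)$ matrix with ones at the positions $(i,i+l-1)$. As in \cite[Section 3.3]{ROBS}, we pass to the selfadjoint matrix with off-diagonal corners $\widetilde H_N$ and $\widetilde H_N^*$. It has the form \eqref{eq:model} with $d=2K+L-1$. Its covariance map preserves $M_K\oplus M_{K+L-1}$, and there it is given by
\begin{equation}\label{eq:etaH}
\eta(Y_1,Y_2)=\Bigl(\sum_{l,m}\rho_{lm}b_lY_2c_m,\ \sum_{l,m}\rho_{lm}c_mY_1b_l\Bigr),
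\end{equation}
where $b_l=Qs_lP$ and $c_m=P's_m^TQ'$, with $P'=P^*$ and $Q'=Q^*$. We have
$$F_\eta(z)=2Kz\,G(z^2)+(L-1)/z .$$
A polynomial relation between $z$ and $G(z^2)$ splits into its even and odd parts in $z$. Hence $\deg F_\eta=\deg G$, and the upper bound follows from Theorem~\ref{thm:max}.

By Lemma~\ref{lem:spec}, the lower bound follows once we find any four complex matrices $P,Q,P',Q'$ with $\deg F_\eta\ge2^{r(r+1)}$. We may assume $r\ge1$, and we put $n=3r\le K$.

Let $u_p(x)=(1,x,\dots,x^{p-1})^T$, so that $s_lu_{K+L-1}(x)=x^{l-1}u_K(x)$. Take $n$ distinct numbers $x_\alpha$, $n$ distinct numbers $y_\alpha$, and $n$ arbitrary numbers $w_\alpha$. Let the first $n$ columns of $P$ be $w_\alpha u_{K+L-1}(x_\alpha)$. Let the first $n$ rows of $Q$ be a left inverse of the Vandermonde matrix with columns $u_K(x_\alpha)$. Set all other entries to zero. Then $b_l$ is $\diag(w_\alpha x_\alpha^{l-1})$, bordered with zeros. The transposed construction gives $P',Q'$ for which $c_m$ is $\diag(w_\alpha y_\alpha^{m-1})$, bordered with zeros. On the $n\times n$ corners, \eqref{eq:etaH} is now the map in part 2 of Lemma~\ref{lem:schur}, with
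$$\lambda_{\alpha\beta}=w_\alpha w_\beta\,\rho(x_\alpha,y_\beta),\qquad\rho(x,y):=\sum_{l,m}\rho_{lm}x^{l-1}y^{m-1}.$$

We claim that \eqref{eq:weights} can be achieved. Since $\rho$ has rank at least two, $\rho(x,y)$ is not a polynomial in $x$ times a polynomial in $y$. So it has an irreducible factor involving both variables. The zero set of this factor is an infinite curve which meets every horizontal and every vertical line in a finite set. Choose on it, one after another, three points $(\hat x_g,\hat y_h)$, $(g,h)\in\Pi$, such that
\begin{itemize}
\item the polynomials $\rho(\hat x_g,\cdot)$ and $\rho(\cdot,\hat y_h)$ are nonzero;
\item $\rho(\hat x_g,\hat y_h)\ne0$ for all $(g,h)\notin\Pi$.
\end{itemize}
At each step only finitely many points of the curve are excluded. By the open mapping theorem, for large $\tau$ there are $\hat y_h(\tau)\to\hat y_h$ with $\rho(\hat x_g,\hat y_h(\tau))=\tau^{-2r-1}$ for $(g,h)\in\Pi$. Put
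$$x_{(g,i)}=\hat x_g,\qquad y_{(h,j)}=\hat y_h(\tau),\qquad w_{(g,i)}=\tau^{2i+1}.$$
Then $\lambda_{\alpha\beta}=\tau^{2(i+j-r)+1}$ for $(g,h)\in\Pi$, and $|\lambda_{\alpha\beta}|\to\infty$ otherwise. So \eqref{eq:weights} holds for some large $\tau$. These are open conditions, so we can move the $x_\alpha$ and the $y_\alpha$ slightly to make them distinct. This proves the claim.

Finally, take a generic $Z=(Z_1,Z_2)\in M_n\oplus M_n$. Replace $Q$ by $(Z_1^{-1}\oplus I)Q$ and $P'$ by $(Z_2^{-1}\oplus I)P'$. This twists the map on the corners by $Z$, while the zero borders contribute only a multiple of $1/z$ to $F_\eta$. Lemmas~\ref{lem:transfer} and \ref{lem:schur} give $\deg F_\eta\ge2^{r(r+1)}$. \qed

\section{Results and Discussion}\label{sec:results}
\subsection{Two by two block matrices}
The value $D_2=8$ can be checked by hand. For $d=2$ the adjugate is a linear map, and $\cG^{-1}=t\,\mathrm{adj}(\cG)$ with $t=1/\det\cG$. So \eqref{eq:dyson} becomes the linear system $(\eta+t\,\mathrm{adj})\cG=zI_2$. By Cramer's rule the entries of $\cG/z$ are cubics in $t$ divided by a common quartic. The condition $t\det\cG=1$ is then an equation of degree $8$ for $t$.

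\subsection{Block Toeplitz matrices}
The theorems concern almost all coefficients. The same substitution shows that radicals already fail for one of the concrete matrices in \cite[Section 5.2]{ROBS}, which is treated there numerically:
$$X_N=\frac12\begin{bmatrix}A&B&C&D\\ B&A&B&C\\ C&B&A&B\\ D&C&B&A\end{bmatrix}.$$
Here $A,B,C,D$ are independent GUE matrices, normalized as in \eqref{eq:model}.

\begin{proposition}
Put $p(t)=t^3+t^2-12t-4$ and $q(t)=t^3-6t^2+6t+6$. The limiting Cauchy transform of this matrix is
$$G(z)=4z\,\frac{t^2-3t-1}{p(t)},\qquad\text{where}\quad p(t)^2=4z^2t^2q(t)$$
and $t\sim4z^2$ at infinity. It has degree $6$, and its Galois group contains the alternating group on six letters. Hence $G$ is not expressible by radicals over $\CC(z)$.
\end{proposition}
\begin{proof}
On vectors that are even or odd under reversal of the four block coordinates, $2X_N$ acts as
$$\begin{bmatrix}A\pm D&B\pm C\\ B\pm C&A\pm B\end{bmatrix}.$$
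Changing the signs of $B$ and $D$ and conjugating by $\diag(1,-1)$ shows that both signs give the same eigenvalue distribution. For the upper sign, the solution of \eqref{eq:dyson} at $\zeta=2z$ is a symmetric matrix, and
$$\cG=\begin{bmatrix}f&h\\ h&g\end{bmatrix},\qquad\eta(\cG)=\begin{bmatrix}2f+2g&g+3h\\ g+3h&2f+2g+2h\end{bmatrix},\qquad G(z)=f+g .$$
With $t=1/(fg-h^2)$ the equations read
$$\zeta-2f-2g=tg,\qquad g+3h=th,\qquad\zeta-2f-2g-2h=tf .$$
They give $g=(t-3)h$, $f=(t^2-3t-2)h/t$ and $\zeta=p(t)h/t$. The definition of $t$ becomes $q(t)h^2=1$. The stated formulas follow.

The rational function $w=p^2/(t^2q)$ has degree six, with one double pole and four simple poles, one of them at infinity. So the Galois group $\Sigma$ of $p^2-wt^2q$ over $\CC(w)$ is transitive and contains a transposition. It is a normal subgroup of the Galois group $\Sigma'$ over $\QQ(w)$.

Now specialize to $w=1/3$. In $3p^2-t^2q$ the coefficient of $t^5$ is $5$, all other coefficients are divisible by $3$, and the constant term $48$ is not divisible by $9$. By its Newton polygon, this polynomial is an irreducible quintic times a linear factor over $\QQ_3$. Thus $\Sigma'$ contains a $5$-cycle and is doubly transitive. Consequently $\Sigma$ contains all transpositions and is the full symmetric group.

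In particular, no field lies strictly between $\CC(w)$ and $\CC(t)$. The function $G/z$ has degree three in $t$, so it is not in $\CC(w)$, and it generates $\CC(t)$ over $\CC(w)$. Passing from $\CC(w)$ to $\CC(z)$, where $w=4z^2$, replaces $\Sigma$ by a subgroup of index at most two.
\end{proof}

\subsection{General remarks on the number of equations}
Say that $G$ is \emph{described by $m$ quadratic equations} if there are $m$ quadratic equations in $m$ unknowns over $\CC(z)$ with an isolated solution, over the algebraic closure of $\CC(z)$, such that $G$ is a rational function of $z$ and this solution. The constants in the equations may depend on the model in any way. Equation \eqref{eq:dyson} is such a description with $m=d^2$.

\begin{corollary}
Suppose that $G$ is described by $m$ quadratic equations.
\begin{enumerate}
\item For almost every model \eqref{eq:model} with $k\ge2d-1$, we have $m\ge d^2\log_2(\pi/2)>0.65\,d^2$.
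\item For almost every model \eqref{eq:model} with $k\ge2$, we have $m\ge(d-2)(d+1)/18$.
\item For the channel of Theorem~\ref{thm:isi}, with $\rho$ of rank at least two and almost every $(P,Q)$, we have $m\ge(K-2)(K+1)/9$.
\end{enumerate}
\end{corollary}
\begin{proof}
The conjugates of an isolated solution are isolated solutions. So $\deg G\le2^m$ by B\'ezout's theorem. Now apply Theorems~\ref{thm:max}, \ref{thm:few} and \ref{thm:isi}.
\end{proof}

Differential equations do not give a short description either. When the Galois group is symmetric on $D_d$ letters, the branches of $G$ span a quotient of the permutation representation on which the group acts nontrivially. This quotient has dimension at least $D_d-1$. Every nonzero homogeneous linear differential equation for $G$ with polynomial coefficients therefore has order at least $D_d-1$.

These bounds concern exact descriptions. They do not obstruct numerical evaluation, for which the iteration of \cite{HRS} converges to the right root without visiting the others.

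\section{Conclusion}\label{sec:conclusion}
The matrix equation of \cite{ROBS} has the smallest possible number of unknowns for a general quadratic description, up to a factor less than $1.54$. The order $d^2$ is needed already with two independent Gaussian matrices. For ISI channels, the reduction to $2K+L-1$ unknowns does not survive a generic precoder together with a generic receive filter. We do not know the best constants in place of $1/18$ and $1/9$, nor whether one of the two matrices $P,Q$ alone forces the same growth.

\end{document}
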